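# Superefficiency Without a Known Basis: Adaptation over All Product Bases in Multi-Way Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A REACT fit shrinks the coefficients of Gaussian data in an orthonormal basis supplied by the analyst. We determine when this knowledge is unnecessary. The setting is a complete layout with $p$ cells, a fixed number of factors, and known variance. The benchmark is the least risk attained by any monotone shrinkage in any product of orthonormal bases for the factors. For means of bounded average square, some estimator attains the benchmark asymptotically if and only if the largest factor has $o(p^{1/2})$ levels. This excludes all one- and two-way layouts and includes all layouts with three or more factors of comparable size. Whenever the condition holds, the benchmark can be approached within any fixed $\varepsilon$ in polynomial time.

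A second polynomial-time estimator needs no assumption on the mean. Its risk is at most $1+\varepsilon$ times that of every Tucker projection, every Kronecker product of symmetric shrinkage smoothers, and every fit with an additive quadratic penalty, plus an explicit remainder. The remainder vanishes uniformly under the same condition on the layout. The exponents in the running times grow with $1/\varepsilon$ and are far too large for practice. A bound on low-degree polynomials gives evidence that some growth is unavoidable.

KEY WORDS: asymptotic minimax, basis economy, oracle inequality, sum of squares, tensor denoising.

## 1. INTRODUCTION

The REACT fits of Beran (2000) express the data in an orthonormal basis and shrink the coefficients so as to minimize estimated risk. A main finding of that paper is that the basis matters more than the rule for shrinking. Yet the basis must come from prior knowledge or from a short list of candidates. This paper shows that, in most layouts with three or more factors, one can do as well asymptotically as an analyst who knows the best product basis.

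Let $y$ be an $m_1\times\cdots\times m_d$ array with a $N(\eta,\sigma^2I_p)$ distribution, where $p=\prod m_j$. Put $m=\max m_j$. The number $d$ of factors is fixed, and $\sigma^2$ is known except in Section 3.1. The risk of an estimator is $R(\hat\eta,\eta)=p^{-1}\mathrm E|\hat\eta-\eta|^2$.

A *product basis* is a matrix $U=U_1\otimes\cdots\otimes U_d$, where $U_j$ is any orthogonal matrix of order $m_j$. The *monotone class* $\mathcal F_M$ consists of the arrays with entries in $[0,1]$ that are nonincreasing in each index. With $\xi=U'\eta$, the linear estimator $U\,\mathrm{diag}(f)U'y$ has risk
$$\rho(U,f,\eta)=\mathrm{ave}[\sigma^2f^2+\xi^2(1-f)^2].$$
Our benchmark optimizes both ingredients for the true mean:
$$\rho_M(\eta)=\min_U\ \min_{f\in\mathcal F_M}\rho(U,f,\eta).\tag{1}$$

There are three main results.

(a) *A threshold.* Fix $r>0$ and let $p\to\infty$. Estimators with $R\le\rho_M+o(1)$, uniformly over $\mathrm{ave}(\eta^2)\le\sigma^2r$, exist if and only if $m^2/p\to0$ (Theorem 2).

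(b) *Polynomial time up to the threshold.* Fix $r$ and $\varepsilon>0$. Once $p/m^2$ exceeds a constant depending on $d,r,\varepsilon$, a polynomial-time estimator has $R\le\rho_M+\varepsilon\sigma^2$ on the same set of means (Theorem 1).

(c) *Relative accuracy for every mean.* For a subclass of $\mathcal F_M$ that contains the usual multi-way smoothers, a polynomial-time estimator competes within the factor $1+\varepsilon$, up to an explicit remainder, for every layout and every $\eta$ (Theorem 3). In particular,
$$\mathrm E|\hat\eta-\eta|^2\le(1+\varepsilon)\Big[|\eta-L|^2+\sigma^2\prod_jr_j\Big]+C_{d,\varepsilon}\,\sigma^2(p^{1/2}+m)\Big(1+\sum_jr_j\Big)\tag{2}$$
simultaneously for all $r_1,\ldots,r_d$ and all arrays $L$ of that multilinear rank. No signal strength or spectral gap is assumed.

Direct optimization over product bases looks intractable, since even best rank-one approximation of a three-way array is NP-hard (Hillar and Lim 2013). Our estimators therefore return a fit without naming a basis. They are built in three steps.

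1) *Relaxation.* Enclose the fits generated by all product bases in a convex set described by a semidefinite program.

2) *Risk estimation.* Estimate the loss of each member of that set from an independent copy of the data, obtained by randomization.

3) *Adaptation.* Select the member with the least estimated loss.

Section 2 defines the estimators and relates them to earlier work. Section 3 treats unknown variance, Pinsker bounds, and the role of running time. Section 4 states and proves the theorems.

## 2. PROCEDURE AND EXAMPLES

The symbol $|\cdot|$ is the Euclidean norm of a vector, matrix, or array. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_*$ is the sum of the singular values. A *contraction* has operator norm at most 1. The *unfolding* $x_{(j)}$ is the matrix whose rows are the slices of the array $x$ along index $j$. The *multilinear rank* of $x$ lists the ranks of its unfoldings. Constants $C$ and $k_0$ depend only on $d$, while $C_k$ may also depend on $k$.

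### 2.1 Shrinkage classes

Let $f^{(j)}_i$ be the entry of $f$ whose $j$-th index is $i$ and whose other indices are 1. Define
$$\mathcal F_P=\Big\{f\in\mathcal F_M:\ f_{i_1\ldots i_d}\ge\prod_jf^{(j)}_{i_j}\Big\},\qquad \mathrm{edge}(f)=1+\sum_j\sum_if^{(j)}_i\le1+dm.\tag{3}$$
As $U$ ranges over the product bases, $\mathcal F_P$ generates the following estimators, among others.

*Tucker projections.* These project $y$ onto $V_1\otimes\cdots\otimes V_d$ for arbitrary subspaces $V_j$. Here $f$ is the indicator of a box. This is nested selection within each factor.

*Separable smoothers.* These have the form $(S_1\otimes\cdots\otimes S_d)y$, where each $S_j$ is symmetric with eigenvalues in $[0,1]$.

*Additive penalties.* These minimize $|y-u|^2+\sum_j\mathrm{tr}(u_{(j)}'K_ju_{(j)})$ for arbitrary positive semidefinite matrices $K_j$. Membership in $\mathcal F_P$ follows from $1+\sum a_j\le\prod(1+a_j)$ for $a_j\ge0$. On a complete layout, the two-way roughness of Beran (2000, Section 3.1) is such a penalty.

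### 2.2 Relaxed candidate classes

Accuracy is governed by an integer $k\ge k_0\ge4$, where $k_0$ is sufficiently large. With no attempt to economize on exponents, set
$$\lambda=k^{-4d-1},\qquad\kappa=k^{2d^2+2d+1},\qquad\omega=(k\kappa/\lambda)^{16},\qquad\ell=\omega^4.\tag{4}$$

Let $O_1,O_2,\ldots$ be finitely many square matrices of indeterminates. A *pseudo-expectation* is a linear functional $\tilde{\mathrm E}$ on the polynomials of degree at most $2\ell+2$ in their entries such that:

- $\tilde{\mathrm E}1=1$;
- $\tilde{\mathrm E}q^2\ge0$ when $\deg q\le\ell+1$;
- $\tilde{\mathrm E}(qh)=0$ when $\deg q\le2\ell$ and $h$ is an entry of $O_j'O_j-I$ or $O_jO_j'-I$.

These functionals form a compact convex set defined by a linear matrix inequality (Lasserre 2001). Evaluation at actual orthogonal matrices is one of them.

Consider arrays of shape $n_1\times\cdots\times n_d$, with $n$ cells. Call the shape *regular* if
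$$n\ge\omega^{32d}\max_jn_j^2.\tag{5}$$
For an array $x$ of regular shape, we define a set $\mathcal C(x)$ after merging its factors into three or four groups. Let $j$ be the first index for which $n_1\cdots n_j>n^{1/2}/\omega$.

*Three groups.* Suppose $n_1\cdots n_j\ge\omega n^{1/2}$. Merge the factors before $j$, and merge those after $j$. Together with factor $j$, this gives three groups, each of size at most $n^{1/2}/\omega$. Label their sizes $N_1\le N_2\le N_3$, and regard arrays as $N_1\times N_2N_3$ matrices. Let $P_x$ project onto the row space of $x$, and let $O_2,O_3$ have orders $N_2,N_3$. Then $\mathcal C(x)$ is the set of $u$ for which some $\Xi$ and $\tilde{\mathrm E}$ satisfy
$$\begin{pmatrix}\Xi&u\\u'&\Sigma\end{pmatrix}\succeq0,\qquad\mathrm{tr}\,\Xi\le|x|^2,\qquad\Sigma=\tilde{\mathrm E}[(O_2\otimes O_3)P_x(O_2\otimes O_3)'].\tag{6}$$

*Four groups.* Otherwise $n_1\cdots n_j$ and $n_{j+1}\cdots n_d$ both lie between $n^{1/2}/\omega$ and $\omega n^{1/2}$. Split the first set of factors into its largest member, of size $a_1$, and the rest, of combined size $a_2$. Split the second set likewise into sizes $a_3$ and $a_4$. Regard arrays as $a_1a_2\times a_3a_4$ matrices and put
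$$\mathcal C(x)=\{\tilde{\mathrm E}[(O_1\otimes O_2)\,x\,(O_3\otimes O_4)']\}.\tag{7}$$

In both cases $\mathcal C(x)$ is compact and convex, and
$$(M_1\otimes\cdots\otimes M_d)x\in\mathcal C(x)\quad\text{for all contractions }M_1,\ldots,M_d.\tag{8}$$
For orthogonal matrices acting on the groups, take $\tilde{\mathrm E}$ to be evaluation and, in (6), take $\Xi=uu'$. The general case follows because every square contraction is a convex combination of orthogonal matrices.

Large means require a second kind of set. Write $x_{(j)}=T\bar x_{(j)}$, where $T$ is square and $\bar x_{(j)}$ has orthonormal rows. With $\beta=\omega^{1/16}$, let $\mathcal C_j(x)$ be the intersection of the unit ball with
$$\beta n_j^{-1/2}\,\mathcal C(\bar x)+\{u:\|u_{(j)}\|_*\le n_j^{1/2}/\beta\}.\tag{9}$$
Separating the singular values of any matrix $\Omega$ at a level $\theta>0$ gives
$$\Omega=\Omega^\flat+\Omega^\sharp,\qquad\|\Omega^\flat\|\le\theta,\qquad\|\Omega^\sharp\|_*\le|\Omega|^2/\theta.\tag{10}$$
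Apply this to $M_jT$ with $\theta=\beta n_j^{-1/2}$, noting that $|M_jT|=|M_jx_{(j)}|$. Together with (8), it shows that
$$(M_1\otimes\cdots\otimes M_d)x\in\mathcal C_j(x)\quad\text{if }|M_jx_{(j)}|\le1\text{ and the other }M_i\text{ are contractions.}\tag{11}$$
All of these sets contain 0.

### 2.3 Adaptation

Generate independent $N(0,\sigma^2I_p)$ arrays $g_1,g_2$. Let $(b_1,b_2,b_3)=(1/k,\,1-2/k,\,1/k)$, and let $Q$ be a $3\times3$ orthogonal matrix with first column $(b_i^{1/2})$. The three arrays $b_i^{-1/2}(Q_{i1}y+Q_{i2}g_1+Q_{i3}g_2)$ are independent and Gaussian with mean $\eta$. Call them $y_0,x,z$. Their variances per cell are $k\sigma^2$, $k\sigma^2/(k-2)$, and $k\sigma^2$.

Thus $x$ retains nearly all the information in $y$. For any candidate $u$ built from $y_0$ and $x$, the quantity $p^{-1}|z-u|^2-k\sigma^2$ is an unbiased estimator of the loss of $u$.

*The estimator $\hat\eta_M$*, defined for regular layouts, is the point of $k^d\mathcal C(x)$ nearest to $z$.

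*The estimator $\hat\eta_P$* is defined for all layouts. For each shape $\nu=(n_1,\ldots,n_d)$ with $1\le n_j\le m_j$, let $\Pi_j$ project onto the leading $n_j$ left singular vectors of $(y_0)_{(j)}$. Put $\Pi=\Pi_1\otimes\cdots\otimes\Pi_d$ and $x_\nu=\Pi x$. Identify the range of $\Pi$ with the arrays of shape $\nu$, which have $n=\prod n_j$ cells. Define
$$\mathcal D_\nu=\kappa\sigma n^{1/2}\,[\mathcal C_1(x_\nu)+\cdots+\mathcal C_d(x_\nu)]$$
if $\nu$ is regular, and $\mathcal D_\nu=\{0\}$ otherwise. Then $\hat\eta_P$ is the value of $u$ that minimizes
$$|z-u|^2+\lambda\sigma^2n\quad\text{over all }\nu\text{ and all }u\in x_\nu+\mathcal D_\nu.\tag{12}$$
Ties are broken by a fixed ordering of the shapes.

Apart from singular value decompositions, each estimator needs at most $p$ bounded semidefinite programs of size $p^{O(\ell)}$. This is the sense in which we use the term polynomial time, and we analyze exact solutions of these programs. Averaging over $g_1,g_2$ would remove the randomization without increasing the risk.

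### 2.4 Connections

*Shrinkage in a given basis.* Beran and Dümbgen (1998) proved adaptation over monotone shrinkage when the basis is fixed. Beran (2005) and Beran and Dümbgen (2010) treated multi-way and two-way layouts with bases derived from prescribed penalties. The minimum in (1) also ranges over $\sum m_j(m_j-1)/2$ basis parameters.

*Data-dependent bases.* Applied to one unfolding, the estimator of Efron and Morris (1972) adapts to the basis of a single factor. Matsuda (2022) gives oracle inequalities for it. Gerard and Hoff (2017) shrink in the basis of the higher-order singular value decomposition (HOSVD) and tune the shrinkage by unbiased risk estimation. Their basis is computed from each unfolding separately, whereas (1) chooses the bases jointly.

*Tucker denoising.* Zhang and Xia (2018) obtained optimal rates for exactly low-rank means under a signal strength condition. The closest predecessor of (2) is Kumar et al. (2025). For three-way arrays and given ranks, they bound the squared error of a one-step HOSVD by a constant multiple of $|\eta-L|^2+\sigma^2(\prod r_j+\sum m_jr_j)$, assuming a large singular value gap in every unfolding. Inequality (2) removes the gap assumption, adapts to the ranks, and reduces the multiple to $1+\varepsilon$.

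The remainder in (2) is larger than theirs. For rank one and equal factors it has order $\sigma^2p^{1/2}$, which is the squared signal strength at the conjectured computational threshold of tensor PCA (Richard and Montanari 2014). Even without noise, HOSVD and higher-order orthogonal iteration can lose a factor arbitrarily near $d$ in squared approximation error (Fahrbach and Ghadiri 2025). Our fit need not have low rank, so (2) does not settle that approximation problem.

*Sources of the technique.* Denoising through a convex relaxation of small Gaussian width follows Chandrasekaran and Jordan (2013) and, for sums of squares, Barak and Moitra (2016). The Gaussian sample splitting appears in Nemirovski (2000). Averaging over $\ell$ copies in Lemma 2 is the symmetric extension of Doherty, Parrilo, and Spedalieri (2004). Lancien (2016) found the resulting gain of $\ell^{-1/2}$ in the mean width of extendible quantum states.

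Squaring and partially transposing a three-way array is the device of Hopkins, Shi, and Steurer (2015). Kothari and Xu (2025) proved a smooth trade-off between signal strength and polynomial running time for tensor PCA. Chizewer et al. (2026) approximate, within a polynomial factor, the distance between the orthogonal orbits of a random array and an arbitrary one.

## 3. EXTENSIONS

### 3.1 Unknown variance

Suppose $y$ is the array of cell means in a balanced layout with at least three replicates. In each cell, take two orthogonal residual contrasts and scale them to have the variance of the cell mean. They can serve as $g_1$ and $g_2$. Since $\hat\eta_M$ uses $\sigma$ nowhere else, Theorem 1 then holds with $\sigma^2$ unknown.

### 3.2 Pinsker bounds without the basis

Let the array $a$ have entries in $[1,\infty]$ and be nondecreasing in each index. Let $\nu_p$ be the linear minimax risk over the ellipsoid $\{\xi:\mathrm{ave}(a\xi^2)\le\sigma^2r\}$. It is attained by a shrinkage array of the form $[1-(a/\mu)^{1/2}]_+$. If $\liminf\nu_p>0$, the minimax risk over all estimators is $\nu_p+o(1)$ (Pinsker 1980; Beran 2000, Theorems 1 and 2).

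This shrinkage array lies in $\mathcal F_M$. By Theorem 1, the maximum risk of $\hat\eta_M$ over the union of all rotations of the ellipsoid by product bases is at most $\nu_p+C\sigma^2(1+r)^{1/2}/k$. When $m^2/p\to0$, the union therefore has the same asymptotic minimax risk as the single ellipsoid.

### 3.3 Role of running time

An economical basis can be invisible in the expected Gram matrix of every unfolding. Take three factors, each with an even number $m$ of levels. Let
$$J=J_1\otimes J_2\otimes J_3,\qquad J_i=\begin{pmatrix}0&W_i\\W_i'&0\end{pmatrix},$$
where the $W_i$ are independent Haar orthogonal matrices of order $m/2$. Let $P_0=N(0,I_p)$, and let $P_1$ be the mixture of the laws $N(0,I_p+\theta J)$. In the eigenbasis of the $J_i$, the variances $1\pm\theta$ form a checkerboard with constant margins.

Theorem 4 shows that an estimator within $\theta^2/400$ of (1) distinguishes $P_0$ from $P_1$. It also shows that polynomials of degree up to a constant times $\theta^{-4}$ cannot separate these laws. Such bounds are commonly read as evidence of computational difficulty (Kunisky, Wein, and Bandeira 2019). This one suggests that the exponent of the running time must grow with $1/\varepsilon$. It is not a proof of hardness.

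## 4. SUPPORTING THEORY

By rescaling, we take $\sigma=1$ in all proofs. We use Gaussian concentration for Lipschitz functions, together with the standard bounds
$$\mathrm E\|G\|^2\le C(a+b),\qquad\mathrm E\|GG'-bI\|\le C[a+(ab)^{1/2}]$$
for an $a\times b$ standard Gaussian matrix $G$.

### 4.1 Width of the relaxed classes

The *width* of a set is $\mathrm w(\mathcal C)=\mathrm E\sup_{u\in\mathcal C}\langle g,u\rangle$, where $g$ is standard Gaussian. A ball of radius $|x|$ in $n$ dimensions has width close to $n^{1/2}|x|$. The relaxed classes have only a small fraction of this width.

**Proposition 1.** *For every array $x$ of regular shape with $n$ cells, and every $j$,*
$$\mathrm w(\mathcal C(x))\le C\omega^{-1/8}n^{1/2}|x|,\qquad\mathrm w(\mathcal C_j(x))\le C\omega^{-1/16}n^{1/2}.$$

The proof rests on two lemmas. The first is a version of an inequality of Haagerup and Thorbjørnsen (1999), proved by the pairing argument of that paper and of Buchholz (2001).

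**Lemma 1.** *Let $G_i$ be independent $a\times b$ standard Gaussian matrices. Let $K_i$ be fixed matrices of a common shape, with at most $N$ rows and columns. If $a,b\le N$ and $\log N\le5\min(a,b)$, then*
$$\mathrm E\Big\|\sum G_i\otimes K_i\Big\|\le C\Big(b\Big\|\sum K_iK_i'\Big\|+a\Big\|\sum K_i'K_i\Big\|\Big)^{1/2}.$$

*Proof.* First let $Z_i$ be independent copies of $Z=(G+G')/\sqrt2$, where $G$ is standard Gaussian of order $h$. Let $S_i$ be symmetric of order $N'$, and put $v^2=\|\sum S_i^2\|$. Wick's formula gives
$$\mathrm E\,\mathrm{tr}\Big(\sum Z_i\otimes S_i\Big)^{2q}=\sum_\pi c_\pi\,\mathrm{tr}\sum_{i\sim\pi}S_{i_1}\cdots S_{i_{2q}}.$$
Here $\pi$ runs over the pairings of $2q$ positions, and $i\sim\pi$ means that paired indices agree. The weights are nonnegative, and $\sum c_\pi=\mathrm E\,\mathrm{tr}Z^{2q}$.

The inner sum is a product of $2q$ operators. The left member of each pair contributes the row $\sum e_i'\otimes S_i$, and the right member contributes the column $\sum e_i\otimes S_i$. Each is tensored with the identity on the index spaces of the other pairs that straddle its position. Every factor has norm $v$. The moment is therefore at most
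$$N'h\,v^{2q}\,\mathrm E\|Z\|^{2q}\le N'h\,[Cv(h+q)^{1/2}]^{2q}.$$
Taking $q=\lceil\log(N'h)\rceil$ yields $\mathrm E\|\sum Z_i\otimes S_i\|\le Cv(h+q)^{1/2}$.

For the lemma, assume $a\le b$ by transposition. Append Gaussian columns so that $G_i$ consists of $t$ square blocks $G_{is}$, with $ta\le2b$. Place $G_{is}$ in the off-diagonal block of a matrix $Z_{is}$ of order $2a$. Let $S_{is}$ be the symmetric matrix with off-diagonal block $e_s'\otimes K_i$ and zero diagonal blocks.

Up to the order of columns, $\sum G_i\otimes K_i$ is a submatrix of $\sum Z_{is}\otimes S_{is}$. For the latter sum, $q\le Ca$ and $v^2=\max(t\|\sum K_iK_i'\|,\|\sum K_i'K_i\|)$. ∎

Now let $O_1,\ldots,O_4$ be matrices of indeterminates, not necessarily distinct, of orders $a_1,\ldots,a_4\le n$, where $n\ge2$. For $a_1a_2\times a_3a_4$ matrices, define
$$F(\Gamma,\Omega)=\sup_{\tilde{\mathrm E}}\ \tilde{\mathrm E}\langle\Gamma,(O_1\otimes O_2)\Omega(O_3\otimes O_4)'\rangle.$$
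This function is convex and subadditive in each argument.

**Lemma 2.** *(i) $F(\Gamma,\Omega)\le\|\Gamma\|\,\|\Omega\|_*$.*

*(ii) Let $\Gamma=\sum G_i\otimes B_i$, where the $G_i$ are independent $a_1\times a_3$ standard Gaussian matrices and the $B_i$ are fixed. If $\min(a_1,a_3)\ge\ell\log n$, then for every fixed $\Omega$,*
$$\mathrm EF(\Gamma,\Omega)\le C(a_1a_2a_3a_4)^{1/2}\|\Omega\|\,\Delta^{1/2},$$
*where*
$$\Delta=\ell^{-1}\Big(a_3\Big\|\sum B_iB_i'\Big\|+a_1\Big\|\sum B_i'B_i\Big\|\Big)+(a_1+a_3)\Big\|\sum B_i\otimes B_i'\Big\|.$$

*Proof.* Let $Y,Y^*$ be vectors of polynomials of degree at most $\ell+1$, and let $H$ be a matrix. Since $\|H\|^2|Y^*|^2-|HY^*|^2$ is a sum of squares, the Cauchy–Schwarz inequality gives
$$\tilde{\mathrm E}\langle Y,HY^*\rangle\le\|H\|\,(\tilde{\mathrm E}|Y|^2\,\tilde{\mathrm E}|Y^*|^2)^{1/2}.\tag{13}$$
For $\Omega=uv'$ with unit vectors $u,v$, apply (13) to $H=\Gamma$, $Y=(O_1\otimes O_2)u$, and $Y^*=(O_3\otimes O_4)v$. Summing over a singular value decomposition proves (i).

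For (ii), let $D=\mathbb R^{a_2}\oplus\mathbb R^{a_4}$ and $V=\mathrm{diag}((2a_2)^{-1/2}O_2,\,(2a_4)^{-1/2}O_4)$. By padding with zeros, regard $B_i$ as an operator on $D$. In the same way, regard $\Gamma$ and $\Omega$ as maps from $\mathbb R^{a_3}\otimes D$ to $\mathbb R^{a_1}\otimes D$.

Introduce $\ell$ copies of $D$. A subscript $t$ means that an operator uses copy $t$ and acts as the identity on the other copies. Put $Y=O_1\otimes V^{\otimes\ell}$ and $Y^*=O_3\otimes V^{\otimes\ell}$. For each $t$,
$$\langle Y,\Gamma_tY^*\Omega_t'\rangle=\langle\Gamma_t,Y\Omega_tY^{*\prime}\rangle=\frac{|V|^{2(\ell-1)}}{2(a_2a_4)^{1/2}}\,\langle\Gamma,(O_1\otimes O_2)\Omega(O_3\otimes O_4)'\rangle.$$
Under $\tilde{\mathrm E}$, the orthogonality constraints let us replace $|V|^2$ by 1. They also give $\tilde{\mathrm E}|Y|^2=a_1$ and $\tilde{\mathrm E}|Y^*|^2=a_3$. Averaging over $t$ and applying (13), we obtain
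$$F(\Gamma,\Omega)\le2(a_1a_2a_3a_4)^{1/2}\,\Big\|\ell^{-1}\sum_t\Gamma_t\otimes\Omega_t\Big\|.$$

The matrix on the right equals $\sum G_i\otimes K_i$, with $K_i=\ell^{-1}\sum_tB_{i,t}\otimes\Omega_t$. Each $K_i$ has at most $n(2n)^{2\ell}\le n^{5\ell}$ rows and columns. Moreover,
$$\sum_iK_iK_i'=\ell^{-2}\sum_{s,t}\Big(\sum_iB_{i,s}B_{i,t}'\Big)\otimes\Omega_s\Omega_t'.$$
Separating the terms with $s=t$ bounds its norm by
$$\|\Omega\|^2\Big(\ell^{-1}\Big\|\sum B_iB_i'\Big\|+\Big\|\sum B_i\otimes B_i'\Big\|\Big).$$
The same bound holds for $\sum K_i'K_i$, with $B_i'B_i$ in place of $B_iB_i'$. Lemma 1 completes the proof. ∎

*Proof of Proposition 1.* Regularity and $k\ge k_0$ imply $n^{1/(4d)}\ge\ell\log n$. We may assume $x\ne0$.

*Four groups.* Here $a_1,a_3\ge(n^{1/2}/\omega)^{1/d}\ge\ell\log n$. Condition (5) also gives $a_2,a_4\ge\ell$. The width equals $\mathrm EF(g,x)$.

Write $g=\sum G_i\otimes B_i$, with $B_i$ running over the $a_2\times a_4$ matrix units. The three norms in $\Delta$ are then $a_4$, $a_2$, and 1. Hence $\Delta\le4\omega n^{1/2}/\ell$. Also $\mathrm E\|g\|\le C(\omega n^{1/2})^{1/2}$. Split $x$ as in (10), and apply Lemma 2(ii) to $x^\flat$ and Lemma 2(i) to $x^\sharp$:
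$$\mathrm w(\mathcal C(x))\le C(\omega n^{1/2})^{1/2}\,[\theta(n/\ell)^{1/2}+|x|^2/\theta].$$
The choice $\theta=|x|(\ell/n)^{1/4}$ gives $C\omega^{-1/2}n^{1/2}|x|$.

*Three groups.* Here $N_2^2\ge N_1N_2\ge n^{1/2}$, so $N_2\ge\ell\log n$. Reshape the rows of $g$ into $N_2\times N_3$ matrices $E_i$. Reshape an orthonormal basis of the row space of $x$ into matrices $X_s$. Put
$$\Gamma=\sum E_i\otimes E_i',\qquad\Omega=\sum X_s\otimes X_s'.$$
Orthonormality gives $|\Omega|^2\le N_1$.

The matrix inequality in (6) means that $u=\Xi^{1/2}M\Sigma^{1/2}$ for a contraction $M$. Therefore $\langle g,u\rangle^2\le|x|^2\,\mathrm{tr}(g\Sigma g')$. Furthermore,
$$\mathrm{tr}(g\Sigma g')=\tilde{\mathrm E}\sum_{i,s}\langle E_i,O_2X_sO_3'\rangle^2=\tilde{\mathrm E}\langle\Gamma,(O_2\otimes O_3)\Omega(O_3\otimes O_2)'\rangle.$$
It thus suffices to prove $\mathrm EF(\Gamma,\Omega)\le Cn\omega^{-1/4}$, where $F$ is formed from $(O_2,O_3,O_3,O_2)$.

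The matrix $\mathrm E\Gamma$ is $N_1$ times a permutation matrix. To decouple the remainder, let $E_i^*$ be independent copies of the $E_i$. The matrices $G_i=(E_i-E_i^*)/\sqrt2$ and $H_i=(E_i+E_i^*)/\sqrt2$ are independent and standard Gaussian, and
$$\Gamma-\Gamma^*=\sum(G_i\otimes H_i'+H_i\otimes G_i').$$
By Jensen's inequality, every convex subadditive function $\Phi$ satisfies
$$\mathrm E\Phi(\Gamma)\le\Phi(\mathrm E\Gamma)+2\,\mathrm E\Phi\Big(\sum G_i\otimes H_i'\Big).\tag{14}$$

The standard Gaussian bounds give $N_3\mathrm E\|\sum H_i'H_i\|+N_2\mathrm E\|\sum H_iH_i'\|\le Cn$. Thus (14) and Lemma 1, applied conditionally on the $H_i$, yield $\mathrm E\|\Gamma\|\le Cn^{1/2}$.

Next apply Lemma 2(ii) conditionally, with $B_i=H_i'$. The matrix $\sum B_i\otimes B_i'$ is distributed as $\Gamma'$, so
$$\mathrm E\Delta\le C(n/\ell+N_3n^{1/2})\le Cn/\omega.$$
Split $\Omega$ as in (10). Lemma 2(i) gives $F(\mathrm E\Gamma,\Omega^\flat)\le N_1N_2N_3\theta$, and $N_1\le(n/\omega)^{1/2}$. Using (14) for $\Omega^\flat$ and Lemma 2(i) for $\Omega^\sharp$, we find
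$$\mathrm EF(\Gamma,\Omega)\le C\,[N_2N_3\,\theta\,(n/\omega)^{1/2}+n^{1/2}N_1/\theta].$$
The choice $\theta=\omega^{1/4}[N_1/(N_2N_3)]^{1/2}$ gives the required bound.

*The sets $\mathcal C_j$.* Because $|\bar x|^2=n_j$, the first summand in (9) has width at most $C\beta\omega^{-1/8}n^{1/2}$. Because $\mathrm E\|g_{(j)}\|\le C(n/n_j)^{1/2}$, the second has width at most $Cn^{1/2}/\beta$. ∎

### 4.2 Adaptation over all product bases

**Theorem 1.** *Let $k\ge k_0$ and $p\ge\omega^{32d}m^2$, with $\omega$ as in (4). For every $\eta$,*
$$R(\hat\eta_M,\eta)\le\rho_M(\eta)+Ck^{-1}\sigma^2\,[1+\mathrm{ave}(\eta^2)/\sigma^2]^{1/2}.$$

*Proof.* We first describe a rounding of monotone arrays. Let $f$ be monotone on a box with sides $r_1,\ldots,r_d$, and let $h$ be a positive integer. Cut side $j$ into consecutive intervals of length $b_j=\lceil r_j/h\rceil$, the last possibly shorter. This divides the box into at most $h^d$ blocks. On each block, let $\bar f$ equal the value of $f$ at the first corner of the block. Then
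$$f\le\bar f\le1,\qquad\sum\bar f^2\le\sum f^2+(d/h)\prod_jr_j.\tag{15}$$
Indeed, $\bar f_i\le f_{i-b+1}$ when $i_j\ge b_j$ for all $j$. The remaining indices form a fraction at most $\sum(b_j-1)/r_j\le d/h$ of the box.

Take $(U,f)$ attaining (1). Round $f$ on the whole layout with $h=k$, and put $\bar A=U\,\mathrm{diag}(\bar f)U'$. This matrix is a sum of at most $k^d$ Kronecker products of contractions. By (8), $\bar Ax\in k^d\mathcal C(x)$. By (15) and the variance of $x$,
$$\mathrm E|\bar Ax-\eta|^2\le p\rho_M(\eta)+(d+4)p/k.$$
The definition of $\hat\eta_M$ gives
$$|\hat\eta_M-\eta|^2\le|\bar Ax-\eta|^2+2\langle z-\eta,\hat\eta_M-\bar Ax\rangle.$$
Given $x$, the last term has expectation at most $2k^{d+1/2}\mathrm w(\mathcal C(x))$. Now apply Proposition 1, using $\mathrm E|x|\le(|\eta|^2+2p)^{1/2}$ and $\omega^{1/8}\ge k^{d+3/2}$. ∎

### 4.3 Effect of layout shape

**Theorem 2.** *Fix $d$, $\sigma^2$, and $r>0$, and consider layouts with $p\to\infty$. There exist estimators, with no restriction on running time, such that*
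$$\limsup_{p\to\infty}\ \sup_{\mathrm{ave}(\eta^2)\le\sigma^2r}[R(\hat\eta,\eta)-\rho_M(\eta)]\le0\tag{16}$$
*if and only if $m^2/p\to0$.*

*Proof.* If $m^2/p\to0$, apply Theorem 1 with $k$ increasing slowly.

Otherwise, label the factors so that $m_1=m$, and put $N=p/m$. Pass to a subsequence on which $m/N$ has a limit in $(0,\infty]$. Give $\eta$ independent $N(0,\tau)$ entries, with $\tau=r/2$. The Bayes risk is $\phi(\tau)$, where $\phi(t)=t/(1+t)$.

Let $\mu_1\ge\cdots\ge\mu_m$ be the eigenvalues of $\eta_{(1)}\eta_{(1)}'/N$. Take its eigenvectors as $U_1$, and take $f_{i_1\ldots i_d}=\phi(\mu_{i_1})$. This choice shows that $\rho_M(\eta)\le\mathrm{ave}\,\phi(\mu)$. Since $\mathrm E\,\mathrm{ave}(\mu)=\tau$,
$$\phi(\tau)-\mathrm E\,\mathrm{ave}\,\phi(\mu)=(1+\tau)^{-2}\,\mathrm E\,\mathrm{ave}\frac{(\mu-\tau)^2}{1+\mu}.\tag{17}$$
The right side stays bounded away from zero. If the limit of $m/N$ is finite, this follows from the nondegeneracy of the Marchenko–Pastur law. If it is infinite, the fraction of zero eigenvalues tends to 1.

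Suppose (16) holds. Project the estimator onto the ball $B=\{\mathrm{ave}(\eta^2)\le r\}$. This does not increase its risk on $B$, and it bounds the risk off $B$ by $4\,\mathrm{ave}(\eta^2)$. Hence
$$\phi(\tau)\le\mathrm E\rho_M+o(1)+4\,\mathrm E[\mathrm{ave}(\eta^2);B^c]=\mathrm E\rho_M+o(1).$$
This contradicts the positive gap in (17). ∎

### 4.4 Relative risk for arbitrary means

**Theorem 3.** *Let $k\ge k_0$. For every layout, every $\eta$, every product basis $U$, and every $f\in\mathcal F_P$,*
$$R(\hat\eta_P,\eta)\le(1+C/k)\,\rho(U,f,\eta)+C_k\,\sigma^2\,\mathrm{edge}(f)\,\frac{p^{1/2}+m}{p}.$$

Taking $f$ to be the indicator of a box gives (2). By (3), for fixed $k$ the remainder tends to zero uniformly in $\eta$, $U$, and $f$ when $m^2/p\to0$. For an $m\times m\times m$ layout and equal Tucker ranks, it is negligible relative to $\rho$ once those ranks grow faster than $m^{3/4}$.

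*Proof.* Put $A=U\,\mathrm{diag}(f)U'$ and
$$R_0=p\,\rho(U,f,\eta)=|(I-A)\eta|^2+\sum f^2.$$

*Step 1: selection.* Condition on $y_0$ and $x$, and write $z=\eta+k^{1/2}g$. Let $h_\nu(g)$ be the supremum of $\langle g,u-\eta\rangle$ over $u\in x_\nu+\mathcal D_\nu$. Proposition 1 and (4) give
$$2k^{1/2}\,\mathrm Eh_\nu\le Ck^{-1/2}\lambda n\le\lambda n/2.$$

The function $h_\nu$ is Lipschitz with constant $L_\nu=\sup|u-\eta|$. For every $u\in x_\nu+\mathcal D_\nu$, we have $L_\nu\le|u-\eta|+2d\kappa n^{1/2}$. Put $\zeta=\max_\nu(h_\nu-\mathrm Eh_\nu)_+/L_\nu$. There are $p$ shapes, so Gaussian concentration gives $\mathrm E\zeta^2\le C\log2p$.

Let $\hat n$ be the number of cells in the selected shape. Let $\nu$ and $u\in x_\nu+\mathcal D_\nu$ be any competitors that do not depend on $z$. By (12),
$$|\hat\eta_P-\eta|^2+\lambda\hat n/2\le|u-\eta|^2+\lambda n-2k^{1/2}\langle g,u-\eta\rangle+2k^{1/2}\zeta\,(|\hat\eta_P-\eta|+2d\kappa\hat n^{1/2}).$$
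The final term is at most $|\hat\eta_P-\eta|^2/k+\lambda\hat n/2+C_k\zeta^2$. Therefore
$$(1-1/k)\,\mathrm E|\hat\eta_P-\eta|^2\le\mathrm E(|u-\eta|^2+\lambda n)+C_k\log2p.\tag{18}$$
The remaining steps construct a good competitor.

*Step 2: the pilot subspaces.* Let $r_j$ be the number of $i$ with $f^{(j)}_i>1/k$, or 1 if there are none. Then $r_j\le k\,\mathrm{edge}(f)$. Choose $n_j=\min(m_j,k^2r_j)$.

Fix $j$ and write $X=\eta_{(j)}$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $XX'$. Let $Q_j$ project onto the columns of $U_j$ beyond the first $r_j$. Since $f\le1/k$ whenever $i_j>r_j$,
$$\sum_{i>r_j}\mu_i\le|Q_jX|^2\le2R_0.\tag{19}$$

Write $(y_0)_{(j)}=X+k^{1/2}G$ and $N=p/m_j$. Let $P$ project onto the row space of $X$, which has dimension at most $m_j$. Then
$$\gamma_j=k(2\|GP\|^2+\|GG'-NI\|)\quad\text{satisfies}\quad\mathrm E\gamma_j\le Ck(p^{1/2}+m).$$
For every unit vector $v$, expanding the square gives
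$$\big|\,|(y_0)_{(j)}'v|^2-kN-|X'v|^2\big|\le|X'v|^2/2+\gamma_j.$$

Set $\alpha_j=\|(I-\Pi_j)X\|^2$. This is zero if $n_j=m_j$. Otherwise, the last display and the minimax characterization of eigenvalues give $\alpha_j\le3\mu_{n_j+1}+4\gamma_j$. By (19), $\mu_{n_j+1}\le4R_0/(k^2r_j)$.

Define $S=1+R_0+k^2\sum r_j\gamma_j$, a function of $y_0$. In either case,
$$r_j\alpha_j\le12S/k^2,\qquad|(I-\Pi_j)X|^2\le r_j\alpha_j+\sum_{i>r_j}\mu_i\le3S.\tag{20}$$
Also,
$$\mathrm ES\le R_0+C_k\,\mathrm{edge}(f)(p^{1/2}+m).\tag{21}$$

*Step 3: a fit within the pilot subspaces.* Either all $r_j$ equal 1, or (3) gives $f>k^{-d}$ throughout the box with sides $r_j$. Hence $\prod r_j\le k^{2d}S$. It follows that $n\le k^{4d}S$ and $\lambda n\le S/k$.

Round $f$ on this box as in (15), with $h=k^{2d+1}$. Set $\bar f=0$ outside the box, where $f\le1/k$. For $\bar A=U\,\mathrm{diag}(\bar f)U'$, we obtain
$$|(I-\bar A)\eta|^2+\sum\bar f^2\le(1+C/k)S.\tag{22}$$

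Put $L=\bar A\Pi x$ and $u_0=\Pi L$. The projection $I-\Pi$ is the sum of the mutually orthogonal projections
$$T_j=\Pi_1\otimes\cdots\otimes\Pi_{j-1}\otimes(I-\Pi_j)\otimes I\otimes\cdots\otimes I.$$
The matrix $(T_jL)_{(j)}$ has rank at most $r_j$, while $\|(T_j\eta)_{(j)}\|^2\le\alpha_j$. By the Eckart–Young theorem, $|T_j\eta|^2\le|T_j(\eta-L)|^2+r_j\alpha_j$. Consequently,
$$|u_0-\eta|^2\le|L-\eta|^2+\sum r_j\alpha_j.$$

The contraction $\bar A$ factors through a projection of rank $r_j$ along index $j$. Hence
$$|\bar A(I-\Pi)\eta|\le\sum_j(r_j\alpha_j)^{1/2}\le CS^{1/2}/k.$$
Because $x$ is independent of $\Pi$,
$$\mathrm E(|L-\eta|^2\mid y_0)\le\big(|(I-\bar A)\eta|+CS^{1/2}/k\big)^2+\frac k{k-2}\sum\bar f^2.$$
Combining these bounds with (20) and (22) yields
$$\mathrm E(|u_0-\eta|^2\mid y_0)\le(1+C/k)S.\tag{23}$$

*Step 4: membership in the relaxed class.* Let $Y=|\Pi(x-\eta)|^2$. Given $y_0$, this is $k/(k-2)\le2$ times a $\chi^2_n$ variable. The candidate $x_\nu$ is always available. Since $u_0$ lies in the range of $\Pi$,
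$$|x_\nu-\eta|^2\le|u_0-\eta|^2+Y.$$
We take $u=x_\nu$ in each of the following three situations.

- If $\nu$ is not regular, then $n\le\omega^{32d}k^3\,\mathrm{edge}(f)\,m$. The extra expected loss is at most $C_k\,\mathrm{edge}(f)\,m$.
- If $n\le S/k$, the extra expected loss is at most $2S/k$.
- If $Y>kn$, the extra expected loss is at most $2\,\mathrm E[\chi_n^2;\chi_n^2>2n]\le C$.

Otherwise $\nu$ is regular, $S<kn$, and $Y\le kn$. We claim that $u_0\in x_\nu+\mathcal D_\nu$, and we take $u=u_0$.

Adjoin the interval $\{i>r_j\}$, if nonempty, to the intervals used in rounding side $j$. The layout is now cut into at most $k^{2d^2+2d}$ blocks $c=c_1\times\cdots\times c_d$. Let $P_{c_j}$ project onto the columns of $U_j$ indexed by $c_j$. Then
$$u_0-x_\nu=-\sum_c(1-\bar f_c)\Big(\bigotimes_j\Pi_jP_{c_j}\Pi_j\Big)x_\nu.\tag{24}$$

Each block has an index $j$ for which
$$(1-\bar f_c)\,|P_{c_j}\eta_{(j)}|\le(d+1)R_0^{1/2}.\tag{25}$$
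For a block outside the box, this follows from (19). For a block inside, with first corner $(i_1,\ldots,i_d)$, condition (3) gives $1-\bar f_c\le\sum_j(1-f^{(j)}_{i_j})$. Choose $j$ with the largest summand. By monotonicity, $f\le f^{(j)}_{i_j}$ at every cell whose $j$-th index lies in $c_j$. Thus $(1-f^{(j)}_{i_j})|P_{c_j}\eta_{(j)}|\le|(I-A)\eta|$, which proves (25).

For this $j$, put $M_j=-(1-\bar f_c)\Pi_jP_{c_j}\Pi_j$. By (20) and (25),
$$|M_j(x_\nu)_{(j)}|\le(d+1)R_0^{1/2}+(3S)^{1/2}+Y^{1/2}\le(d+4)(kn)^{1/2}\le kn^{1/2}.$$
By (11), the corresponding term of (24) lies in $kn^{1/2}\mathcal C_j(x_\nu)$. These sets are convex and contain 0, and there are at most $\kappa/k$ terms. The claim follows.

By (23), the competitor $u$ satisfies
$$\mathrm E(|u-\eta|^2+\lambda n\mid y_0)\le(1+C/k)S+C_k\,\mathrm{edge}(f)\,m.$$
Insert this in (18), and use (21) and $\log2p\le Cp^{1/2}$. ∎

### 4.5 Low-degree bounds

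**Theorem 4.** *Consider the laws $P_0,P_1$ of Section 3.3, with $m\to\infty$ and $m^{-1/4}\le\theta\le1/2$.*

*(a) Suppose that, for $\sigma=1$, an estimator satisfies $R\le\rho_M+\theta^2/400$ whenever $\mathrm{ave}(\eta^2)\le2$. Then $p$ runs of the estimator give a test of $P_0$ against $P_1$ whose two error probabilities tend to zero.*

*(b) Let $D=\lfloor(500\theta^2)^{-2}\rfloor$. Every polynomial $q$ of degree at most $2D$ satisfies $(\mathrm E_1q)^2\le2\,\mathrm E_0q^2$.*

*Proof.* (a) Treat the observed array as $\eta$. Add fresh standard Gaussian noise, run the estimator, and record its normalized loss. Do this $p$ times, and reject $P_0$ if some loss is below $1/2-\theta^2/400$.

Under $P_0$, the conditional law of $\eta$ given one noisy copy $y$ is $N(y/2,I/2)$. Each loss is therefore stochastically at least $\chi^2_p/(2p)$. The rejection probability is at most $p\exp(-c\theta^4p)$ for an absolute $c>0$, and this tends to zero.

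Under $P_1$, use the eigenbases of the $J_i$ with positive eigenvalues first. Let $f=1/2+\theta/6$ on the first octant and $f=1/2$ elsewhere. Direct calculation gives $\mathrm E\rho\le1/2-\theta^2/96$ and $\mathrm{var}\,\rho=O(1/p)$. With probability tending to 1, therefore, $\mathrm{ave}(\eta^2)\le2$ and $\rho_M\le1/2-\theta^2/100$.

For such $\eta$, Markov's inequality shows that each run rejects with probability at least $\theta^2/100$. The runs are conditionally independent and $p\theta^2\to\infty$, so the power tends to 1.

(b) Let $\Lambda_J$ be the density of $N(0,I+\theta J)$ with respect to $P_0$. Its odd Hermite components vanish, and its component of degree $2s$ is proportional to $\theta^s$. For an independent copy $J^*$, Gaussian integration gives
$$\mathrm E_0\Lambda_J\Lambda_{J^*}=\det(I-\theta^2JJ^*)^{-1/2}=\exp\sum_{h\ge1}\frac{\theta^{2h}}{2h}\,\mathrm{tr}(JJ^*)^h.$$
Here $\mathrm{tr}(J_iJ_i^*)^h=2\,\mathrm{tr}(W_iW_i^{*\prime})^h$. Hence the component of degree $2s$ of the mixture density has squared norm $\theta^{2s}c_s$, where $c_0=1$ and
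$$c_s=\sum_{a=1}^s\frac1{a!}\sum_{h_1+\cdots+h_a=s}\Big(\mathrm E\prod_i\mathrm{tr}\,W^{h_i}\Big)^3\prod_i\frac4{h_i},$$
with $W$ Haar orthogonal of order $m/2$.

For $2s\le m/2$, these trace moments equal the corresponding moments of the variables $h^{1/2}Z_h+1\{h\text{ even}\}$, where the $Z_h$ are independent standard normals (Diaconis and Shahshahani 1994; Diaconis and Evans 2001). This covers all $s\le D$, because $D\le m/4$.

Hölder's inequality bounds each moment by $\prod_i2(ah_i)^{1/2}$. Use $a!\ge(a/e)^a$ and $\prod h_i\le2^s$, and note that $s$ has at most $2^s$ compositions. This gives $c_s\le(250s^{1/2})^s$. Thus $\sum_{s\le D}\theta^{2s}c_s\le2$, and the Cauchy–Schwarz inequality proves (b). ∎
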